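\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{Can one tell whether admission control reduces congestion?\\ Undecidability of a stochastic ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An admission policy is called effective if it makes the whole workload trajectory stochastically smaller. When customers balk, some policies are effective and others are not. We ask whether an algorithm can tell them apart.

The answer is negative, even for one server, bounded workload and a fixed finite set of integer service and patience times, with rational type probabilities as the only input. With periodic arrivals, it is undecidable whether rejecting the first customer is effective, and also whether all policies are. With Poisson arrivals at any fixed rate from a certain dense set, it is undecidable whether closing the queue for one unit of time is effective over the initial busy period. In the latter model, the amount by which dominance fails can still be computed to any precision.

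As a by-product, stochastic dominance between the trajectories of two finite Markov chains is undecidable.
\end{abstract}

\section{Introduction}

Turning customers away need not relieve a queue. A rejection shortens the wait offered to later arrivals, and some of them then join when they would otherwise have left. An operator would therefore like to check a policy against a model of the customers before adopting it.

Jacobovic and Stiebel~\cite{JS} recently proposed a standard for such a check. They call a policy \emph{effective} if the controlled workload process is stochastically dominated, on path space, by the uncontrolled one. They prove that every policy is effective over the initial busy period when service requirements are independent of customer types. They also give two counterexamples without independence. Both have Poisson arrivals, two types of impatient customers, and a policy that closes the queue during $[0,1)$.

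One would expect an exact criterion to lie between the sufficient condition and the counterexamples, at least when there are finitely many types. This leads to our question:
\begin{quote}\centering
\emph{Given the joint distribution of service and patience times, can one determine whether admission control is effective?}
\end{quote}

We show that no algorithm does so. For the initial busy period, this is already the case for the model and the policy of those counterexamples, at suitable arrival rates and with a larger fixed set of types. The queues in question are described by finite Markov chains. The difficulty comes from the comparison: the \emph{difference} between the controlled and uncontrolled distributions evolves linearly, and the dependence between service and patience can make this evolution multiply arbitrary matrices. Nondecreasing functionals of the trajectory can then inspect each product separately.

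\subsection{Contributions}

Throughout, service and patience times are bounded integers with a rational joint distribution.
\begin{itemize}
\item For periodic arrivals, we prove that effectiveness is undecidable. This holds over all time and over the initial busy period, both for one fixed policy and for the class of all policies (Theorem~\ref{thm:periodic}).
\item We deduce that dominance on path space is undecidable for Markov chains on $87$ linearly ordered states (Corollary~\ref{cor:chains}).
\item For Poisson arrivals with any rate in an explicit dense set, we prove that initial busy-period effectiveness of closing the queue during $[0,1)$ is undecidable (Theorem~\ref{thm:poisson}). This is the main result.
\item For the same model and policy, we show that the violation of dominance can be approximated. Hence failure can always be certified, whereas every checkable sufficient condition misses infinitely many cases of success (Proposition~\ref{prop:defect} and Corollary~\ref{cor:criteria}).
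\end{itemize}

\subsection{Related literature}

Monotonicity results for queues with impatience include those of Bhattacharya and Ephremides~\cite{BE}. Besides~\cite{JS}, the closest work is that of Bodas and Jacobovic~\cite{BJ}. They allow any joint law of service and patience, and show that time-dependent thinning of a homogeneous Poisson input stochastically reduces $\int g(W_t)\,dt$ over the initial busy period, for every lower semicontinuous $g\ge0$. So in the setting of Theorem~\ref{thm:poisson}, the comparison of these additive functionals always holds, while the comparison of all nondecreasing functionals is undecidable.

The standard sufficient condition for ordering Markov trajectories is due to Kamae, Krengel and O'Brien~\cite{KKO}. Leskel\"a~\cite{Les} gives an algorithm for the largest subrelation of the order that two kernels preserve. On a finite state space, it decides whether an order-preserving \emph{Markovian} coupling exists. Corollary~\ref{cor:chains} shows that no such algorithm exists for general couplings.

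Undecidability in queueing theory goes back to Gamarnik~\cite{Gam} and Gamarnik and Katz~\cite{GK}. Their results concern stability and rely on unbounded queues. Our reductions start from the emptiness problem for probabilistic automata, shown undecidable by Nasu and Honda~\cite{NH}; we use the version of Rote~\cite{Rote}. That problem also underlies the undecidability of trace refinement for Markov decision processes~\cite{FKS} and of a threshold problem for the total variation distance between hidden Markov models~\cite{Kie}. We know of no earlier undecidability result for the stochastic order.

Two of our devices are classical. Describing a kernel by its action on tail sums is the method of Siegmund~\cite{Sie} and Keilson and Kester~\cite{KK}. Hiding a signed matrix in a small perturbation of a positive one is an idea of Turakainen~\cite{Tur}.

\subsection{Structure of the paper}

Section~\ref{sec:model} describes the model. Section~\ref{sec:effective} recalls the notions of effectiveness and develops the tools. Section~\ref{sec:periodic} treats periodic arrivals, where the mechanism is easiest to see. Section~\ref{sec:poisson} states the main result and derives its consequences, and Section~\ref{sec:proof} contains its proof. Section~\ref{sec:conclusion} concludes.

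\section{Model description}\label{sec:model}

\subsection{Baseline model}

\paragraph*{Primitives.} For an integer $N\ge1$, let
\[
\mathcal{Y}_N\equiv\{(s,y)\in\mathbb{Z}^2: s\ge1,\ y\ge0,\ s+y\le N\},
\]
and let $\mathcal{P}_N$ be the set of probability vectors on $\mathcal{Y}_N$ with rational entries. The service and patience times $(S_n,Y_n)_{n\ge1}$ are IID with law $p\in\mathcal{P}_N$, and are independent of the arrival epochs $(T_n)_{n\ge1}$. Arrivals are either \emph{periodic}, meaning that $T_n=nL$ for an integer $L$, or \emph{Poisson} with rate $\lambda$.

\paragraph*{Workload dynamics.} The workload $W$ is right-continuous, starts at an integer $x\ge1$, and decreases at unit rate while positive. Customer $n$ joins, adding $S_n$, if and only if $Y_n\ge W_{T_n-}$. Hence $W\le\max(x,N)$. The effect of one arrival is described by the kernel
\[
Q(i,\cdot)\equiv\text{the law of } i+S_1\mathbf{1}_{\{Y_1\ge i\}},\qquad i\in\{0,\dots,N\}.
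\]

\subsection{Admission-controlled model}

A \emph{policy} admits or rejects customer $n$ on the basis of $T_n$, the workload path before $T_n$, and independent randomization. An admitted customer then joins or balks by the rule above. The resulting workload is denoted by $\hat W$. Two policies play a special role:
\begin{itemize}
\item the \emph{first-rejection policy} rejects customer $1$ and nobody else;
\item the \emph{gate policy} rejects exactly those customers who arrive during $[0,1)$.
\end{itemize}

\section{Effective admission control}\label{sec:effective}

\subsection{Stochastic comparison on path space}

For processes with paths in $\mathcal{D}([0,\infty))$, write $\hat U\preceq_{\rm st}U$ if $\E f(\hat U)\le\E f(U)$ for every measurable $f\ge0$ that is nondecreasing in the pointwise order. This holds if and only if all corresponding finite-dimensional distributions are stochastically ordered \cite[Theorem~4.6]{Les}; we use this fact freely. Put $\tau\equiv\inf\{t:W_t=0\}$ and $V_t\equiv W_{t\wedge\tau}$, and define $\hat\tau$ and $\hat V$ likewise.

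\begin{definition}[\cite{JS}]
A policy is \emph{effective} if $\hat W\preceq_{\rm st}W$. It is \emph{initially busy-period effective} if $\hat V\preceq_{\rm st}V$.
\end{definition}

Stopping at zero preserves the order of workload paths, so the first property implies the second.

\subsection{Profiles}

Let $\sigma$ be a signed measure of total mass zero on $\{0,\dots,N\}$. Its \emph{profile} is the row vector
\[
c(m)\equiv\sigma(\{m+1,\dots,N\}),\qquad 0\le m<N.
\]
We identify $\sigma$ with $c$. Summation by parts gives, for every function $g$,
\begin{equation}\label{eq:parts}
\sum_i\sigma(i)g(i)=\sum_m c(m)\,[g(m+1)-g(m)].
\end{equation}
A profile is a \emph{ramp with foot $a$} if $c(m)=0$ for $m<a$ and $c(a)\ge c(a+1)\ge\dots\ge0$. Equivalently, $\sigma(i)=0$ for $i<a$ and $\sigma(i)\ge0$ for $i>a$.

Let $X$ be a Markov chain on $\{0,\dots,N\}$, in discrete or continuous time and possibly inhomogeneous. Its transition kernels act linearly on profiles; we call this action the \emph{evolution}. A profile is \emph{favorable at time $t$} if
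\begin{equation}\label{eq:fav}
\sum_i\sigma(i)\,\E_{t,i}f(X_{t_0},\dots,X_{t_n})\ge0
\end{equation}
for all $t=t_0<\dots<t_n$ and all nondecreasing $f$, where $\E_{t,i}$ refers to the chain started from $i$ at time $t$. Thus $\mu-\hat\mu$ is favorable exactly when the chain started from $\mu$ dominates the chain started from $\hat\mu$.

\begin{lemma}\label{lem:profiles}
\begin{enumerate}
\item[(a)] The profiles favorable at time $t$ are nonnegative and form a closed convex cone. The evolution preserves favorability.
\item[(b)] If $c$ is favorable at time $t$ and $c(m)=0$, then the two profiles obtained by keeping only the coordinates below $m$, or only those above $m$, are favorable at time $t$.
\item[(c)] For each $t$, let $\mathcal{R}_t$ be a family of ramps. Suppose that, whenever $t<t'$, the evolution maps each member of $\mathcal{R}_t$ to a finite sum of members of $\mathcal{R}_{t'}$. Then all members of $\mathcal{R}_t$ are favorable at time $t$.
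\end{enumerate}
\end{lemma}
\textbf{Proof:} (a) The conditions \eqref{eq:fav} are linear inequalities. They include those for $f=\mathbf{1}_{\{X_t>m\}}$, and those for functions that ignore all times before $t'$.

(b) The two profiles correspond to the restrictions of $\sigma$ to $\{i\le m\}$ and to $\{i>m\}$, each of which has mass zero. It suffices to consider $0\le f\le1$. Apply \eqref{eq:fav} to the nondecreasing functions $f\mathbf{1}_{\{X_t\le m\}}+\mathbf{1}_{\{X_t>m\}}$ and $f\mathbf{1}_{\{X_t>m\}}$.

(c) We prove \eqref{eq:fav} by induction on $n$, for all $t$ at once. If $\sigma$ is a ramp with foot $a$, replacing the first argument of $f$ by $a$ does not increase the sum in \eqref{eq:fav}. For $n=0$ the new sum is zero. For $n\ge1$, by the Markov property, it is the corresponding sum at time $t_1$ for the evolved profile and the function $f(a,\cdot)$. This is nonnegative by the induction hypothesis. $\blacksquare$

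\medskip
We refer to part (b) as \emph{cutting at $m$}.

\subsection{Prescribing the effect of an arrival}

Put $h_m\equiv10^{-m}$ for $0\le m<N$, and $h_m\equiv0$ for $m\ge N$.

\begin{lemma}\label{lem:realize}
Let $R=(R(l,m))_{0\le l,m<N}$ be a strictly upper triangular rational matrix, with entries of any sign. One can compute a rational $\varepsilon>0$ and $p\in\mathcal{P}_N$ such that
\begin{equation}\label{eq:tail}
Q(i,\{m+1,\dots,N\})=h_m-\varepsilon\sum_{l\ge i}R(l,m),\qquad 0\le i\le m<N.
\end{equation}
The kernel $Q$ then maps a profile $c$ to the profile
\begin{equation}\label{eq:action}
m\longmapsto(1-h_m)\,c(m)+\varepsilon\,(cR)(m).
\end{equation}
\end{lemma}
\textbf{Proof:} Let $G(i,m)$ be the right-hand side of \eqref{eq:tail}, with $G(i,m)\equiv0$ for $m\ge N$. For $s\ge1$ and $y\ge0$, set
\[
g(s,y)\equiv G(y,y+s-1)-G(y,y+s),\qquad p(s,y)\equiv g(s,y)-g(s,y+1).
\]
Then $p$ vanishes outside $\mathcal{Y}_N$. On $\mathcal{Y}_N$ it is affine in $\varepsilon$, and at $\varepsilon=0$ it equals $h_{s+y-1}-2h_{s+y}+h_{s+y+1}>0$. So we can compute a rational $\varepsilon>0$ for which $p\ge0$. By telescoping,
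\[
\sum_{y\ge i}\ \sum_{s>m-i}p(s,y)=G(i,m).
\]
Since $G(0,0)=1$, this gives both $p\in\mathcal{P}_N$ and \eqref{eq:tail}.

The increment of $i\mapsto Q(i,\{m+1,\dots,N\})$ between $l$ and $l+1$ equals $\varepsilon R(l,m)$ for $l<m$, equals $1-h_m$ for $l=m$, and vanishes for $l>m$. Now \eqref{eq:action} follows from \eqref{eq:parts}. $\blacksquare$

\subsection{An undecidable problem}

For matrices $P_1,P_2$ and a finite word $w=w_1\cdots w_n$ over $\{1,2\}$, possibly empty, put $P_w\equiv P_{w_1}\cdots P_{w_n}$. Rote \cite[Theorem~1(c)]{Rote} proves that the following problem is undecidable: given two rational stochastic $18\times18$ matrices and a rational probability vector $\alpha$, is there a word $w$ with $(\alpha P_w)_1>1/18$?

Let $\eta$ be the column vector with entries $\eta_k\equiv1/18-\mathbf{1}_{\{k=1\}}$. Adjoin an isolated absorbing state $d\equiv19$, with $\alpha_d\equiv0$ and $\eta_d\equiv1$. We call the resulting data an \emph{automaton}, and define the closed convex cone
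\[
\K\equiv\{v\in\R^d: v\ge0\ \text{ and }\ vP_w\eta\ge0\text{ for every word }w\}.
\]
The automaton is \emph{safe} if $\alpha\in\K$. By Rote's theorem, safety is undecidable. The cone $\K$ is invariant under $P_1$ and $P_2$. Also, since $|\eta_k|\le1$ for all $k$,
\begin{equation}\label{eq:reserve}
v\ge0\ \text{ and }\ v_d\ge v_1+\dots+v_{d-1}\quad\Longrightarrow\quad v\in\K.
\end{equation}
Below, $\ee_l$ denotes the unit row vector with index $l$.

\section{Periodic arrivals}\label{sec:periodic}

The idea is to store a vector $v$ in a short ramp. One arrival turns this ramp into ramps storing $vP_1$ and $vP_2$, and a single coordinate equal to $v\eta$. These pieces are separated by zeros, so each of them has to be favorable on its own.

\begin{theorem}\label{thm:periodic}
Consider periodic arrivals with $L=43$, $N=86$ and $x=128$. From any automaton one can compute $p\in\mathcal{P}_N$ with the following properties.
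\begin{enumerate}
\item[(i)] If the automaton is safe, then every policy is effective.
\item[(ii)] Otherwise, the first-rejection policy is not initially busy-period effective.
\end{enumerate}
Consequently, for either notion of effectiveness, no algorithm decides from $p$ whether the first-rejection policy is effective, and no algorithm decides whether all policies are.
\end{theorem}
\textbf{Proof:} Note that $L=2d+5$ and $N=2L$, and that the first customer finds the workload $x-L=N-1$.

\medskip\noindent\textit{Step 1: Construction.}
Index the coordinates of $\R^L$ by $0,\dots,L-1$. For $v\in\R^d$ and $j=1,2$, let $b_j(v)\in\R^L$ have the entry $v_k+\dots+v_d$ at position $(j-1)(d+1)+k$, for $1\le k\le d$, and zeros elsewhere. Each $b_j$ is a linear bijection onto the vectors supported by its $d$ positions. Define rows $1,\dots,L-1$ of a rational $L\times L$ matrix $M$ by
\begin{equation}\label{eq:M}
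\begin{aligned}
b_j(v)M&=b_1(vP_1)+b_2(vP_2)+(v\eta)\,\ee_{L-2},\qquad j=1,2,\\
\ee_{L-1}M&=b_1(\alpha),
\end{aligned}
\end{equation}
with rows $d+1$, $2d+2$ and $L-2$ equal to zero. Let $C$ be the sum of the absolute values of all these entries, and let row $0$ be $2C\,(L,L-1,\dots,1)$. If $u$ is nonnegative and nonincreasing, then $(uM)_l$ is within $Cu_0$ of $2Cu_0(L-l)$. Hence $uM$ is also nonnegative and nonincreasing.

Apply Lemma~\ref{lem:realize} with $R(l,L+m)\equiv M(l,m)$ for $0\le l,m<L$, and $R\equiv0$ elsewhere. The sequence $X_n\equiv W_{nL}$, $n\ge1$, is a Markov chain on $\{0,\dots,N\}$. Its transition is the map $i\mapsto(i-L)^+$ followed by $Q$. Write profiles as pairs $(u',u)\in\R^L\times\R^L$. The first map sends $(u',u)$ to $(u,0)$. So, by \eqref{eq:action}, one step of the evolution is
\begin{equation}\label{eq:step}
(u',u)\longmapsto(uD,\ \varepsilon\,uM),\qquad D\equiv\operatorname{diag}(1-h_l)_{0\le l<L}.
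\end{equation}

\medskip\noindent\textit{Step 2: Favorable profiles in the safe case.}
Suppose that $\alpha\in\K$, and consider the following ramps, where $\kappa\ge0$:
\begin{itemize}
\item $(\kappa\ee_l,0)$ for $0\le l<L$, together with $(0,\kappa\ee_{L-2})$ and $(0,\kappa\ee_{L-1})$;
\item $(0,u)$, with $u$ nonnegative and nonincreasing;
\item $(0,b_j(v))$, with $v\in\K$ and $j=1,2$.
\end{itemize}
By Step~1, the map \eqref{eq:step} sends each of them to a finite sum of ramps on this list. By Lemma~\ref{lem:profiles}(c), all of them are favorable.

\medskip\noindent\textit{Step 3: Proof of (i).}
Fix a policy. Let $W^{(n)}$ be the workload when the policy is applied to the first $n$ customers and all later ones are admitted. The processes $W^{(n-1)}$ and $W^{(n)}$ agree before $T_n$. Condition on their common past and on the policy's decision about customer $n$. If the decision is to admit, their conditional laws coincide. If it is to reject at workload $i$, they continue from $T_n$ as uncontrolled systems, with initial laws $Q(i,\cdot)$ and $\delta_i$ respectively.

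The profile of $Q(i,\cdot)-\delta_i$ is a ramp with foot $i$. For $n=1$ it is $(0,h_{N-1}\ee_{L-1})$. For $n\ge2$ we have $i\le L$, so it has the form $(u',u)$ with $u'\ge0$ and with $u$ nonnegative and nonincreasing. In both cases it is favorable by Step~2. Therefore $\E f(W^{(n)})\le\E f(W^{(n-1)})$ for every nondecreasing function $f$ of the workloads at $T_1,\dots,T_m$. Chaining these inequalities over $n\le m$ gives $\E f(\hat W)\le\E f(W)$. The workload between arrivals is a nondecreasing function of its value at the preceding arrival, so (i) follows.

\medskip\noindent\textit{Step 4: Proof of (ii).}
The stopped sequence $(V_{nL})_{n\ge1}$ is also a Markov chain, and its transitions from states $i>L$ are those of $X$. Hence it obeys \eqref{eq:step} for profiles $(0,u)$ with $u_0=0$.

Suppose that the first-rejection policy is initially busy-period effective. Then $(0,\ee_{L-1})$ is favorable for the stopped chain. Evolving one step and cutting at $L$ shows that $(0,b_1(\alpha))$ is favorable.

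Now let $(0,b_j(v))$ be favorable. After one step, its coordinate $N-2$ equals $\varepsilon v\eta$, so $v\eta\ge0$. Cutting the evolved profile at $L$, $L+d+1$ and $L+2d+2$ shows that $(0,b_1(vP_1))$ and $(0,b_2(vP_2))$ are favorable. By induction, $\alpha P_w\eta\ge0$ for every $w$, so the automaton is safe. $\blacksquare$

\begin{corollary}\label{cor:chains}
No algorithm decides, given a rational stochastic matrix on $\{0,\dots,86\}$, whether the trajectory started from $85$ is stochastically dominated by the trajectory started from $86$.
\end{corollary}
\textbf{Proof:} The profile of $\delta_N-\delta_{N-1}$ is $(0,\ee_{L-1})$. Step~4 applies equally to the chain $X$. Together with Step~2, it shows that this profile is favorable for $X$ if and only if the automaton is safe. $\blacksquare$

\section{Poisson arrivals}\label{sec:poisson}

We now consider Poisson arrivals and the gate policy, as in the counterexamples of~\cite{JS}. Throughout, $1\le x\le N$.

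\subsection{Why the initial busy period?}

In this model, dominance over all time fails unless the gate has no effect. The reason is that an idle period moves the workload off its original lattice.

\begin{proposition}\label{prop:full}
With Poisson arrivals and $p\in\mathcal{P}_N$, the gate policy is effective if and only if $\PP(Y_1\ge x)=0$.
\end{proposition}
\textbf{Proof:} If $\PP(Y_1\ge x)=0$, nobody joins during $[0,1)$ and the two systems coincide. Otherwise, choose $(s,y)$ in the support of $p$ with $m\equiv s+y$ maximal, so that $m>x$. Let $\beta\equiv\inf\{t:W_t>m-\{t\}\}$, where $\{t\}$ is the fractional part, and define $\hat\beta$ likewise.

Up to time $\tau$, the number $W_t+t$ is an integer and $W_t\le m$. So $\tau$ is an integer and $\beta\ge\tau$. It is finite almost surely, because the workload is bounded. The same holds under control, and $\hat\tau\ge1$. Thus $\beta-\tau$ and $\hat\beta-\hat\tau$ have a common law, and are independent of $\tau$ and $\hat\tau$ respectively. They are finite with positive probability. Indeed, customers of type $(s,y)$ may start a busy period at a noninteger time and raise the workload above $y$, and one more may arrive just after it has returned to $y$.

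Effectiveness would give $\E e^{-\hat\beta}\le\E e^{-\beta}$, and hence $\E e^{-\hat\tau}\le\E e^{-\tau}$. It would also give $\hat\tau\le_{\rm st}\tau$, so $\hat\tau$ and $\tau$ would have the same law. But
\[
\PP(\tau=x)=e^{-\lambda\PP(Y_1\ge x)}\,\PP(\hat\tau=x)<\PP(\hat\tau=x).\quad\blacksquare
\]

\subsection{The undecidability result}

Define
\[
\Lambda\equiv\{b\ln r:\ b,r\in\mathbb{Q},\ b\ge10^{122},\ 1<r\le1+10^{-122}\}.
\]
This is a dense subset of $(0,\infty)$ consisting of computable numbers. Its form serves only to make the type probabilities in the construction rational.

\begin{theorem}\label{thm:poisson}
Fix $\lambda\in\Lambda$, and consider Poisson arrivals with rate $\lambda$, $N=123$ and $x=103$. From any automaton one can compute $p\in\mathcal{P}_N$ such that the gate policy is initially busy-period effective if and only if the automaton is safe. Consequently, no algorithm decides from $p$ whether $\hat V\preceq_{\rm st}V$.
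\end{theorem}

The proof is given in Section~\ref{sec:proof}.

\subsection{Approximation and sufficient conditions}

Define the \emph{defect} $\Delta\equiv\sup_f[\E f(\hat V)-\E f(V)]$, where $f$ ranges over nondecreasing measurable functionals with values in $[0,1]$. Then $\Delta\ge0$, with equality exactly when $\hat V\preceq_{\rm st}V$.

\begin{proposition}\label{prop:defect}
For Poisson arrivals with a computable rate and the gate policy, $\Delta$ can be computed from $(N,x,p)$ to any prescribed precision.
\end{proposition}
\textbf{Proof:} Take integers $m\ge1$ and $n\ge\lambda$, and modify both systems in two ways. First, freeze the stopped paths at time $mN$. Second, place one uniformly distributed epoch in each cell $(k/n,(k+1)/n)$, and let a customer arrive there with probability $\lambda/n$, independently over cells.

An interval of length $N$ without arrivals ends the busy period. The arrivals in one cell change by at most $(\lambda/n)^2$ in total variation. So the defect changes by at most
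\[
2(1-e^{-\lambda N})^m+2\lambda^2mN/n,
\]
which can be made as small as required.

In the modified systems, the values on the grid $\{k/n:0\le k\le mNn\}$ are independent of the uniform epochs, because patience times are integers. Given the epochs, the path is a nondecreasing function of these values, and it is the same function in both systems. Hence the modified defect is a maximum over the upper sets of a finite partially ordered set. Each term is an explicit polynomial in $\lambda$ with rational coefficients. $\blacksquare$

\begin{corollary}\label{cor:criteria}
In the setting of Theorem~\ref{thm:poisson}, suppose that an algorithm, which need not always halt, accepts $p$ only if $\hat V\preceq_{\rm st}V$. Then it fails to accept infinitely many $p\in\mathcal{P}_N$ for which $\hat V\preceq_{\rm st}V$.
\end{corollary}
\textbf{Proof:} Otherwise we could add the finitely many exceptions to the algorithm. By Proposition~\ref{prop:defect}, a second algorithm halts exactly when $\Delta>0$. Running the two in parallel would contradict Theorem~\ref{thm:poisson}. $\blacksquare$

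\medskip
The corollary applies to every checkable weakening of the independence condition of~\cite{JS}. It also applies to a search through all proofs in a sound, effectively axiomatized theory.

\section{Proof of Theorem~\ref{thm:poisson}}\label{sec:proof}

We again store a vector in a short ramp. As the server works, the ramp drifts down past three \emph{stations}. Each station applies a matrix to the stored vector and writes the result near the top of the state space.

Two difficulties were absent from Section~\ref{sec:periodic}. Arrivals occur at all times, so a station also acts when the ramp is not aligned with it. Moreover, the coordinates of the ramp decay at different rates, which distorts the stored vector. We handle both by adding a favorable correction to the output of each station. The correction outweighs all errors, but vanishes at the instant when a correctly encoded ramp becomes aligned.

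\subsection{Construction}

Note that $x=5d+8$ and $N=x+d+1$. Write $\lambda=b\ln r$ as in the definition of $\Lambda$. Customers with zero patience do not affect $V$ or $\hat V$. So, by mixing $p$ with the point mass at $(1,0)$ in rational proportions, it suffices to treat $b=10^{N-1}$. Then $\lambda\le1$. Put
\[
\gamma_m\equiv\lambda h_m=\lambda10^{-m},\qquad 0\le m<N,
\]
and observe that every $e^{\gamma_m}$ is rational.

\medskip\noindent\textit{Step 1: A finite chain.}
Let $X_t\equiv\lceil V_t\rceil$ and $\hat X_t\equiv\lceil\hat V_t\rceil$. Since $V_t=(X_t-\{t\})^+$, we have $\hat V\preceq_{\rm st}V$ if and only if $\hat X\preceq_{\rm st}X$. The process $X$ is a Markov chain whose dynamics have period one in time. State $0$ is absorbing. Between integer times, the generator on the positive states is $\lambda(Q-I)$. At each positive integer time, the state moves from $i$ to $(i-1)^+$, which shifts profiles down by one coordinate. The process $\hat X$ equals $x$ on $[0,1)$, equals $x-1$ at time $1$, and then follows the same dynamics.

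We shall obtain $p$ from Lemma~\ref{lem:realize}. By \eqref{eq:action}, between integer times a profile with $c(0)=0$ evolves according to
\begin{equation}\label{eq:ode}
\dot c(m)=-\gamma_m c(m)+\varepsilon\lambda\,(cR)(m).
\end{equation}
The time $\theta\in[0,1]$ since the last integer is called the \emph{phase}. Phase $1$ refers to the moment just before the next shift.

\medskip\noindent\textit{Step 2: Blocks.}
For $0\le k\le d$, $1\le a\le x$ and $\theta\in[0,1]$, let
\[
\rho_k(a,\theta)\equiv(e^{\gamma_{x+k}}-1)\exp\Big(-\theta\gamma_{a+k}-\sum_{i=a+1}^{x}\gamma_{i+k}\Big).
\]
The numbers $\rho_k(a,0)$ are rational, and $\rho_k(a,1)=\rho_k(a-1,0)$ for $a\ge2$. Since $e^{t/10}-1\le(e^t-1)/10$ and $\sum_{m\ge1}\gamma_m\le1/9$,
\begin{equation}\label{eq:ratio}
\rho_{k+1}(a,\theta)\le\tfrac1{10}e^{1/9}\rho_k(a,\theta)\le\tfrac13\rho_k(a,\theta),\qquad 0\le k<d.
\end{equation}
For $z=(z_0,\dots,z_d)\in\R^{d+1}$, the \emph{block} $B(z;a,\theta)$ is the profile with entry $z_k\rho_k(a,\theta)$ at coordinate $a+k$, for $0\le k\le d$, and zeros elsewhere. For $a\ge2$, the shift maps $B(z;a,1)$ to $B(z;a-1,0)$.

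\medskip\noindent\textit{Step 3: Encoding.}
For $v\in\R^d$, write $\bar v\equiv\sum_k v_k$. Define linear maps $\zeta:\R^d\to\R^{d+1}$, $\psi:\R^{d+1}\to\R^d$ and $\chi:\R^{d+1}\to\R$ by
\begin{gather*}
\zeta(v)_0\equiv\bar v,\qquad \zeta(v)_k\equiv\bar v+\tfrac12(v_k-\bar v\alpha_k),\\
\psi(z)_k\equiv2(z_k-z_0)+z_0\alpha_k,\qquad \chi(z)\equiv\sum_{i=1}^d(z_i-z_0),
\end{gather*}
for $1\le k\le d$. Then $\psi(\zeta(v))=v$, $\chi(\zeta(v))=0$ and $\zeta(\alpha)=(1,\dots,1)$.

Define a third matrix by $vP_3\equiv(v\eta)\ee_d$. By \eqref{eq:reserve}, it also preserves $\K$. For $j=1,2,3$, put $A_jz\equiv\zeta(\psi(z)P_j)$. Let $\|\cdot\|$ be the maximum norm. We have $\|\psi(z)\|_1\le(4d+1)\|z\|$, $\|vP_j\|_1\le\|v\|_1$ and $\|\zeta(v)\|\le2\|v\|_1$. Therefore
\begin{equation}\label{eq:norm}
\|A_jz\|\le10d\,\|z\|.
\end{equation}

\medskip\noindent\textit{Step 4: Stations.}
For $j=1,2,3$, let $q_j\equiv j(d+2)$. Station $j$ consists of the coordinates $q_j-1,\dots,q_j+d$. The stations are disjoint, and their largest coordinate is $4d+6$. The \emph{reading} of a profile $c$ at station $j$ is the vector $u\in\R^{d+1}$ with $u_k\equiv c(q_j+k)/\rho_k(q_j,0)$. The \emph{output} of the station is
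\begin{equation}\label{eq:F}
F_j(c)\equiv A_ju+\big[\Gamma\chi(u)+\Gamma'c(q_j-1)\big]z^\circ,
\end{equation}
where
\[
z^\circ\equiv(8d+5)(1,\dots,1)+(0,2,\dots,2,4d).
\]
Here $\Gamma$ and $\Gamma'$ are fixed integers such that
\[
\Gamma\ge\frac{180d}{\gamma_{q_3}},\qquad \Gamma'\ge\frac{40d+8d\,\Gamma\|z^\circ\|}{\rho_*},\qquad\text{where }\rho_*\equiv\min_{j,k}\rho_k(q_j,0).
\]
Define the matrix $R$ by
\[
cR\equiv B\big(F_1(c)+F_2(c)+F_3(c);\,x,0\big).
\]
It is rational and computable from the automaton. Its nonzero rows belong to the stations, and its nonzero columns have index at least $x$. So it is strictly upper triangular, and Lemma~\ref{lem:realize} provides $\varepsilon$ and $p$.

\subsection{Validity of the construction}

\noindent\textit{Step 1: Evolution of blocks.}
Let $D_\theta\equiv\operatorname{diag}(e^{\theta\gamma_{x+k}})_{0\le k\le d}$, so that $B(z;x,0)=B(D_\theta z;x,\theta)$. A block at $a=x$ meets no station, so $R$ maps it to zero. Substitution in \eqref{eq:ode} now shows that the evolution from phase $\theta$ to phase $\theta'\ge\theta$ is
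\begin{equation}\label{eq:evolve}
\begin{gathered}
B(z;a,\theta)\longmapsto B(z;a,\theta')+B(\xi;x,\theta'),\\
\xi=\varepsilon\lambda\int_\theta^{\theta'}\sum_{j=1}^3D_tF_j\big(B(z;a,t)\big)\,dt.
\end{gathered}
\end{equation}

\medskip\noindent\textit{Step 2: The initial profile.}
The rows of $R$ with index at least $x$ vanish. By \eqref{eq:tail}, the chain therefore jumps above $x+k$ at rate $\gamma_{x+k}$ from each state in $\{x,\dots,x+k\}$. Thus
\[
\PP(X_{1-}>x+k)=1-e^{-\gamma_{x+k}}=\rho_k(x,1),\qquad 0\le k\le d.
\]
It follows that the law of $X_1$ minus the law of $\hat X_1$ has profile $B(\zeta(\alpha);x-1,0)$.

Let $\mathcal{G}$ be the set of $z$ for which $B(z;x-1,0)$ is favorable at time $1$, or equivalently at all positive integer times. It is a closed convex cone of nonnegative vectors. We claim that
\begin{equation}\label{eq:goal}
\hat X\preceq_{\rm st}X\quad\Longleftrightarrow\quad\zeta(\alpha)\in\mathcal{G}.
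\end{equation}
The forward implication is immediate. For the converse, note that $X_t\ge x=\hat X_t$ for $t<1$. So, in a nondecreasing function of finitely many values of $X$, we may first lower the values before time $1$ to $x$, and then apply favorability.

It remains to show that $\zeta(\alpha)\in\mathcal{G}$ if and only if the automaton is safe.

\medskip\noindent\textit{Step 3: Dominance implies safety.}
Suppose that $z=\zeta(v)\in\mathcal{G}$. We first show, by downward induction on $a$, that $B(z;a,0)$ is favorable at positive integer times for $1\le a\le x-1$. For $a\ge2$, one unit of time maps $B(z;a,0)$ to $B(z;a-1,0)+B(\xi;x-1,0)$. If $a>4d+6$, the block meets no station and $\xi=0$. Otherwise the first summand is supported on coordinates at most $5d+5=x-3$, and cutting at $x-2$ isolates it.

Now fix $j$ and $\theta\in(0,1)$. Evolving $B(z;q_j,0)$ to phase $\theta$ gives the favorable profile $B(z;q_j,\theta)+B(\xi_\theta;x,\theta)$. Cut at $x-2$, and evolve the upper piece to the next integer time. This shows that $\xi_\theta\in\mathcal{G}$.

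The block $B(z;q_j,0)$ meets only station $j$, vanishes at coordinate $q_j-1$, and has reading $z$. Since $\chi(z)=0$, equations \eqref{eq:F} and \eqref{eq:evolve} give
\[
\lim_{\theta\downarrow0}\frac{\xi_\theta}{\varepsilon\lambda\theta}=A_jz=\zeta(vP_j).
\]
As $\mathcal{G}$ is a closed cone, $\zeta(vP_j)\in\mathcal{G}$.

Consequently, if $\zeta(\alpha)\in\mathcal{G}$, then $\zeta(\alpha P_wP_3)\in\mathcal{G}$ for every word $w$. Coordinate $0$ of this vector is $\alpha P_w\eta$, which must therefore be nonnegative. So the automaton is safe.

\medskip\noindent\textit{Step 4: A cone with interior.}
From now on, assume that $\alpha\in\K$. Consider the closed convex cone
\[
\C\equiv\big\{z\in\R^{d+1}:\ \psi(z)\in\K,\ \ \chi(z)\ge0,\ \ |z_k-z_0|\le z_0/2\text{ for all }k\big\}.
\]
For $z\in\C$ we have $0\le z_{k+1}\le3z_k$. By \eqref{eq:ratio}, $B(z;a,\theta)$ is then a ramp with foot $a$. Also $\zeta(\K)\subseteq\C$, and hence $A_j\C\subseteq\C$.

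The cone $\C$ contains every $z$ with $\|z-z^\circ\|\le1$. To see this, put $\delta_k\equiv z_k-z_0$ for $1\le k\le d$. Then $0\le\delta_k\le4$ for $k<d$, while $4d-2\le\delta_d\le4d+2$ and $z_0\ge8d+4$. By \eqref{eq:reserve}, $\delta\in\K$, so $\psi(z)=2\delta+z_0\alpha\in\K$. The other conditions follow directly from these bounds.

In operator norm, $\|D_\theta-I\|\le2\theta\,10^{-x}$. In particular, $\|D_\theta-I\|\le\theta$ and $\|D_\theta z^\circ-z^\circ\|\le1/2$. We conclude that
\begin{equation}\label{eq:absorb}
\kappa D_\theta z^\circ+g\in\C\qquad\text{whenever}\qquad\|g\|\le\kappa/2.
\end{equation}

\medskip\noindent\textit{Step 5: All outputs lie in the cone.}
Let $c=B(z;a,\theta)$ with $z\in\C$, and let $u\ge0$ be its reading at station $j$. We show that $D_\theta F_j(c)\in\C$.

\smallskip
\emph{Case $a>q_j$.} Here $c(q_j-1)=0$ and $u_0=0$, so $\chi(u)\ge\|u\|$. By \eqref{eq:norm},
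\[
\|D_\theta A_ju\|\le20d\,\|u\|\le\tfrac12\Gamma\chi(u).
\]
Apply \eqref{eq:absorb} with $\kappa=\Gamma\chi(u)$.

\smallskip
\emph{Case $a<q_j$.} Since $c$ is a ramp with foot $a\le q_j-1$, we have $c(q_j-1)\ge\rho_*\|u\|$. Using $|\chi(u)|\le2d\|u\|$, we obtain
\[
\big\|D_\theta\big(A_ju+\Gamma\chi(u)z^\circ\big)\big\|\le\big(20d+4d\,\Gamma\|z^\circ\|\big)\|u\|\le\tfrac12\Gamma'c(q_j-1).
\]
Apply \eqref{eq:absorb} with $\kappa=\Gamma'c(q_j-1)$.

\smallskip
\emph{Case $a=q_j$.} Here $c(q_j-1)=0$ and $u_k=z_ke^{-\theta\gamma_{a+k}}$. Thus
\[
D_\theta F_j(c)=A_jz+\Gamma\chi(u)D_\theta z^\circ+g,\qquad g\equiv(D_\theta-I)A_ju+A_j(u-z).
\]
We have $\|u\|\le\|z\|\le\frac32z_0$ and $\|u-z\|\le\theta\|z\|$, so \eqref{eq:norm} gives $\|g\|\le30d\,\theta z_0$. On the other hand,
\begin{align*}
\chi(u)&=e^{-\theta\gamma_a}\chi(z)+\sum_{k=1}^dz_k\big(e^{-\theta\gamma_{a+k}}-e^{-\theta\gamma_a}\big)\\
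&\ge\frac{z_0}{2}\big(e^{-\theta\gamma_a/10}-e^{-\theta\gamma_a}\big)\ \ge\ \frac{9}{20}\,e^{-\gamma_a}\theta\gamma_az_0\ \ge\ \frac{\theta\gamma_az_0}{3}.
\end{align*}
Since $\gamma_a\ge\gamma_{q_3}$, it follows that $\Gamma\chi(u)\ge60d\,\theta z_0\ge2\|g\|$. The claim follows from \eqref{eq:absorb} and $A_jz\in\C$.

\medskip\noindent\textit{Step 6: Safety implies dominance.}
For $t\ge1$, let $\mathcal{R}_t$ consist of all ramps with foot $0$, together with all blocks $B(z;a,\{t\})$ with $z\in\C$ and $1\le a\le x$.

A ramp with foot $0$ remains one, because state $0$ is absorbing. By Step~5, the vector $\xi$ in \eqref{eq:evolve} belongs to $\C$ whenever $z$ does. So between integer times, a block in the family evolves into a sum of two such blocks. The shift maps a block with $a\ge2$ to another block in the family, and a block with $a=1$ to a ramp with foot $0$.

Lemma~\ref{lem:profiles}(c) therefore applies and gives $\C\subseteq\mathcal{G}$. In particular, $\zeta(\alpha)\in\mathcal{G}$. Together with Step~3 and \eqref{eq:goal}, this proves the theorem. $\blacksquare$

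\section{Conclusion}\label{sec:conclusion}

For a single server with finitely many types of impatient customers, effectiveness of admission control has no computable characterization. We proved this for both notions of effectiveness under periodic arrivals, and for the initial busy period under Poisson arrivals with rates in a dense set. In the Poisson model, the obstruction concerns exact dominance only, since the defect of the gate policy can be approximated.

Several questions remain. Theorem~\ref{thm:poisson} does not cover rational arrival rates, and it does not address whether \emph{all} policies are initially busy-period effective under Poisson arrivals. Our constructions also use thousands of types. It would be interesting to know the largest number of types for which an exact test exists.

\begin{thebibliography}{99}
\bibitem{BE} Bhattacharya, P. P., \& Ephremides, A. (1991). Stochastic monotonicity properties of multiserver queues with impatient customers. \textit{Journal of Applied Probability}, \textbf{28}, 673--682.

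\bibitem{BJ} Bodas, S. A., \& Jacobovic, R. (2024). Useful stochastic bounds in time-varying queues with service and patience times having general joint distribution. \textit{arXiv:2406.12745}.

\bibitem{FKS} Fijalkow, N., Kiefer, S., \& Shirmohammadi, M. (2015). Trace refinement in labelled Markov decision processes. \textit{arXiv:1510.09102}.

\bibitem{Gam} Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. \textit{Mathematics of Operations Research}, \textbf{27}, 272--293.

\bibitem{GK} Gamarnik, D., \& Katz, D. (2009). On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \textit{Annals of Applied Probability}, \textbf{19}, 2008--2037.

\bibitem{JS} Jacobovic, R., \& Stiebel, D. (2026). When does admission control reduce congestion? A stochastic ordering approach. \textit{arXiv:2607.29439}.

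\bibitem{KKO} Kamae, T., Krengel, U., \& O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. \textit{Annals of Probability}, \textbf{5}, 899--912.

\bibitem{KK} Keilson, J., \& Kester, A. (1977). Monotone matrices and monotone Markov processes. \textit{Stochastic Processes and their Applications}, \textbf{5}, 231--241.

\bibitem{Kie} Kiefer, S. (2018). On computing the total variation distance of hidden Markov models. \textit{Proceedings of ICALP 2018}.

\bibitem{Les} Leskel\"a, L. (2010). Stochastic relations of random variables and processes. \textit{Journal of Theoretical Probability}, \textbf{23}, 523--546. Theorem numbering as in \textit{arXiv:0806.3562}.

\bibitem{NH} Nasu, M., \& Honda, N. (1969). Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. \textit{Information and Control}, \textbf{15}, 250--273.

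\bibitem{Rote} Rote, G. (2024). Probabilistic finite automaton emptiness is undecidable for a fixed automaton. \textit{arXiv:2412.05198}.

\bibitem{Sie} Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \textit{Annals of Probability}, \textbf{4}, 914--924.

\bibitem{Tur} Turakainen, P. (1969). Generalized automata and stochastic languages. \textit{Proceedings of the American Mathematical Society}, \textbf{21}, 303--309.
\end{thebibliography}
\end{document}
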